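\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\Pass}{\mathsf{RowPass}}
\newcommand{\Den}{\mathsf{Denoise}}

\title{Learning Latent-Variable Graphical Models\\ at the Minimax Rate without Incoherence}
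\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must the hidden variables of a Gaussian graphical model be spread over many observed variables before the model can be learned efficiently? The precision matrix of the observed variables is sparse plus low rank. Known efficient methods with fast rates assume that the low-rank part is incoherent, or at least has small entries. Such conditions make the two parts identifiable. They play no part in identifying the distribution.

We show that efficient algorithms do not need them. Suppose there are $n$ observed variables and $k$ hidden variables, and the conditional graph is unknown, has degree at most $t$, and has a well-conditioned precision matrix. From $N\gtrsim n$ samples, a polynomial-time algorithm attains squared relative error
$O\big((nk+nt\log n+k^2t^2\log^9N)/N\big)$.
The strength and shape of the hidden effects are arbitrary. The rate is minimax optimal when $kt\min\{k,t\}\le n/\log^9N$ and $t\le n^{0.99}$. The result follows from a deterministic guarantee for noisy robust PCA with an arbitrary low-rank part and an unknown, adversarial corruption pattern.
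\end{abstract}

\section{Introduction}

Sparse graphical models describe many variables through a few direct interactions each. Unobserved variables destroy this sparsity: marginalizing out $k$ of them turns a sparse precision matrix $S$ into $S-W$, where $W$ is positive semidefinite of rank at most $k$. Chandrasekaran, Parrilo and Willsky \cite{CPW} showed that a convex program can estimate both parts. The same structure underlies robust PCA \cite{CSPW,CLMW}, and factor analysis is the case in which $S$ is diagonal.

The guarantees for these problems assume that the low-rank part does not resemble a sparse matrix. The assumption appears as incoherence, transversality or bounded spikiness, and its strength was already questioned in the published discussion of \cite{CPW}; see \cite{Wai}. It can fail for ordinary reasons, for instance when one observed variable is a much better proxy for a hidden one than all the others.

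Some assumption is needed to tell $S$ from $W$. The distribution, however, depends only on $S-W$, and a parameter count suggests that its squared error should be of order $(nk+nt\log n)/N$ for graphs of degree $t$. This does not mean that an efficient algorithm can reach that rate. In sparse linear regression, the restricted eigenvalue condition is statistically unnecessary for prediction, yet efficient sparse estimators cannot dispense with it under a complexity assumption \cite{ZWJ}. To our knowledge, the corresponding questions here have remained open.

\begin{mdframed}[frametitle={Fundamental Questions},frametitlealignment=\center]
1. Can a \textbf{polynomial-time} algorithm learn a latent-variable graphical model, or denoise a sparse plus low-rank matrix, at the \textbf{minimax rate} with \textbf{no incoherence assumption}?\\
2. When the two parts are not identifiable, how much of the graph can still be recovered?
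\end{mdframed}

\subsection{Our Contributions}

We consider $n\times n$ matrices that are the sum of a matrix of rank at most $k$ and a matrix with at most $t$ nonzero entries in each row and column. The locations of these entries are unknown and may depend on the low-rank part.

\paragraph{Theoretical results.}
\begin{enumerate}
\item \textbf{Robust PCA.} Under Gaussian noise of variance $\sigma^2$, we estimate the sum with squared Frobenius error $O(\sigma^2(nk+nt\log n))+\widetilde O(\sigma^2k^2t^2)$. The magnitude of the low-rank part enters only through the logarithms in the last term.
\item \textbf{Graphical models.} We obtain the same rate with $\sigma^2$ replaced by $1/N$, in a loss that controls the Kullback--Leibler divergence. The hidden effects may be arbitrarily strong, so the observed covariance may be arbitrarily ill conditioned.
\item \textbf{Graph recovery.} Once $N\gtrsim n/\beta^2$, where $\beta$ is the smallest edge weight, all but $\widetilde O(k^2t^2)$ pairs of vertices are classified correctly.
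\end{enumerate}
The first two rates are optimal up to constants when $kt\min\{k,t\}$ is at most $n$ divided by a polylogarithmic factor and $t\le n^{0.99}$. For bounded degree this allows nearly linearly many hidden variables. For comparison, on a $t$-regular graph the condition of \cite{CPW} forces $kt^2=O(n)$ even if $W$ is perfectly incoherent. The proofs rest on the following principle.

\begin{mdframed}[frametitle={Ambiguity Is Local},frametitlealignment=\center]
If a rank-$k$ matrix is small outside a pattern with $t$ entries per row and column, then it is small everywhere outside one block of side $O(kt)$. An algorithm does not have to locate this block. It only has to keep the block from spoiling the estimate elsewhere.
\end{mdframed}

\subsection{Related Work}

\paragraph{Latent-variable graphical models.}
The analysis in \cite{CPW} uses transversality and irrepresentability conditions. Later error bounds use an incoherence condition on the Fisher information \cite{MEH} or a spikiness bound \cite{XMG}. Without such conditions, the inverse sample covariance has squared error of order $n^2/N$, and the standard assumption-free analysis of the convex program gives only the slow rate $N^{-1/2}$. Condition number assumptions have been removed for some fully observed models \cite{KKMM}. That is a different direction, and we keep such an assumption on $S$.

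\paragraph{Robust PCA.}
Convex methods \cite{CSPW,CLMW,HKZ,CFMY} and nonconvex methods \cite{NNSAJ,YPCC} recover the two parts under incoherence. The closest statistical result is that of Agarwal, Negahban and Wainwright \cite{ANW}. For $s$ corrupted entries and a low-rank part with entries bounded by $B$, their squared error is $O(\sigma^2(nk+s\log n)+sB^2)$. The last term does not vanish with the noise. They show that it is unavoidable for recovering both parts under arbitrary supports. For the sum, and for supports of degree $t$, we replace it by $\widetilde O(\sigma^2k^2t^2)$.

\paragraph{Worst-case approximation.}
Finding a positive semidefinite plus diagonal decomposition of minimum rank is NP-hard \cite{TVX}. For a \emph{known} corruption pattern, Musco, Musco and Woodruff \cite{MMW} give bicriteria algorithms whose additive error is proportional to the squared norm of the input. They also observe that a low-rank matrix cannot put much weight on a sparse pattern outside a few rows, a precursor of the principle above. For unknown patterns, \cite{BKW} gives bicriteria approximations in the entrywise $\ell_0$ loss, which does not accommodate dense noise.

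\paragraph{Techniques.}
Alternating a truncated SVD with a decreasing threshold comes from \cite{NNSAJ}, and limiting the number of selected entries per column comes from \cite{YPCC}. Kelner et al.\ \cite{KLLST} avoid incoherence in partial matrix completion by discarding a few rows and columns each time the error is reduced. We follow that plan. The reweighting in Lemma~\ref{lem:local} is due to Cohen et al.\ \cite{CLMMPS}. Lemma~\ref{lem:trim} is related to the outlier removal methods of \cite{DV,BK}.

\section{Problem Setup}

\paragraph{Notations.}
We take $n\ge3$ and integers $k,t\ge1$. The symbols $C,c$ and $O(\cdot)$ refer to absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The $i$-th row of $A$ is $A_i$, and $A_I$ consists of the rows in $I$. For a set $\Omega$ of positions, $\Pj_\Omega(A)$ keeps the entries in $\Omega$ and zeroes the others, and $\Pj_\Omega^\perp(A)=A-\Pj_\Omega(A)$. We call $\Omega$ \emph{$t$-sparse} if it has at most $t$ positions in every row and every column. The map $\soft_a(x)=\operatorname{sign}(x)\max\{|x|-a,0\}$ acts entrywise. Running times refer to exact arithmetic with the SVD as a primitive.

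\subsection{Data Distribution}

\begin{definition}[sparse plus low-rank model]\label{def:matrix}
We observe $Y=L+S+Z\in\R^{n\times n}$. Here $\rank L\le k$, the support $\Omega$ of $S$ is $t$-sparse and has size $s$, and
\[
\|Z\|\le\lambda,\qquad \|Z\|_\infty\le\tau .
\]
The numbers $k,t$ and $\lambda,\tau>0$ are known. Nothing else is assumed about $L$, $S$ or $Z$.
\end{definition}

\begin{definition}[latent-variable graphical model]\label{def:ggm}
We observe independent samples $x_1,\dots,x_N$ from $\Nor(0,K^{-1})$, where $K=S-W\succ0$. Here $W\succeq0$ has rank at most $k$, the matrix $S$ has at most $t$ nonzero off-diagonal entries per row, and $\kappa^{-1}\mathrm{Id}\preceq S\preceq \mathrm{Id}$. The loss of a symmetric estimate $\Kh$ is
\[
D(\Kh,K)=\big\|K^{-1/2}(\Kh-K)K^{-1/2}\big\|_F^2 .
\]
\end{definition}

The matrix $S$ is the precision matrix conditional on the hidden variables, and its support is the graph. We place no lower bound on the smallest eigenvalue of $K$.

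\subsection{The Learning Algorithm}

\begin{definition}[row scores]
Let $A=\sum_j\sigma_ja_jb_j^\top$ be an SVD. The \emph{score of row $i$ at level $\theta$} is
$\sum_{j:\sigma_j>\theta}(1-\theta^2/\sigma_j^2)\,(a_j)_i^2$.
\end{definition}

The algorithm uses the parameters
\[
\ell=1+\lceil\log_2(2+\|Y\|/\tau)\rceil,\qquad T=1601\,\ell t,\qquad u_*=\max\{\lambda/\sqrt T,\ 8\tau\sqrt T\}.
\]
It maintains a set $I$ of active rows, a set $\Gamma$ of masked positions and a working matrix $M$.

\begin{definition}[$\Pass$]
Start with $I=\{1,\dots,n\}$, $\Gamma=\varnothing$ and $M=Y$. Perform $\ell$ rounds, with scales $u=2^{\ell-1}u_*,\dots,2u_*,u_*$. In the round with scale $u$, put $\gamma=u\sqrt T$ and do the following.
\begin{enumerate}
\item \textbf{Trim.} While the scores of $M_I$ at level $4\gamma$ sum to more than $4k$, remove a row of largest score from $I$ and recompute the scores. Then let $\Lh$ be the part of the SVD of $M_I$ with singular values above $6\gamma$, and let $R=M_I-\Lh$.
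\item \textbf{Screen.} A position $(i,j)\notin\Gamma$ with $i\in I$ is a \emph{candidate} if $|R_{ij}|>u/(8\sqrt t)$. Remove from $I$ every row in which $R$, restricted to the masked positions and the candidates, has norm greater than $5u$.
\item \textbf{Mask.} In each column, add to $\Gamma$ the $2t$ remaining candidates of largest $|R_{ij}|$, or all of them if there are fewer. Set $M_{ij}=\Lh_{ij}$ for every $(i,j)\in\Gamma$ with $i\in I$.
\end{enumerate}
Return the final set $I$ and the rows $\Lh_I$ from the last round.
\end{definition}

\begin{definition}[$\Den$]\label{def:denoise}
Run $\Pass$ on $Y$ to get an estimate $\Lh^{(1)}$ on a set $I$ of rows. Run it on $Y^\top$ and transpose to get an estimate $\Lh^{(2)}$ on a set $I'$ of columns. Output
\[
\Lh_{ij}=\begin{cases}\Lh^{(1)}_{ij}&i\in I,\\ \Lh^{(2)}_{ij}&i\notin I,\ j\in I',\\ 0&\text{otherwise},\end{cases}
\qquad\qquad \Sh=\soft_{2\tau}(Y-\Lh).
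\]
\end{definition}

The algorithm is deterministic and computes $O(n+\ell)$ SVDs.

\section{Main Results}

\subsection{Robust PCA without Incoherence}

\begin{theorem}[denoising]\label{thm:main}
Let $Y$ be as in Definition~\ref{def:matrix}, and let $\Lambda=\log(n+\|Y\|/\tau)$. The output of $\Den$ satisfies $\rank\Lh\le16k$ and the following.
\begin{enumerate}
\item[(a)] There is a set $\Bad$ of $O(k^2t^2\Lambda^8)$ positions such that
\[
\|\Pj_\Bad^\perp(\Lh-L)\|_F^2=O\big(k\lambda^2+kt^2\Lambda^2\tau^2\big).
\]
\item[(b)] On the whole matrix,
\[
\|(\Lh+\Sh)-(L+S)\|_F^2=O\big(k\lambda^2+s\tau^2+k^2t^2\Lambda^8\tau^2\big).
\]
\end{enumerate}
\end{theorem}

Some exceptional set is necessary in (a). A matrix made of $k$ constant $t\times t$ diagonal blocks can be moved between $L$ and $S$ without changing $Y$.

\begin{corollary}[Gaussian noise]\label{cor:gauss}
Let $L,S$ be as in Definition~\ref{def:matrix}, with $\|L\|_\infty\le B$. Let $Z$ have independent $\Nor(0,\sigma^2)$ entries. Given $k,t,\sigma,B$, a polynomial-time estimator $\Xh$ satisfies, with probability at least $1-n^{-10}$,
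\[
\|\Xh-(L+S)\|_F^2\le C\sigma^2\big(nk+s\log n+k^2t^2\log^9(n+B/\sigma)\big).
\]
\end{corollary}

\subsection{Latent-Variable Graphical Models}

\begin{theorem}[learning the distribution]\label{thm:ggm}
In the model of Definition~\ref{def:ggm}, let $N\ge Cn$. Given $k$ and $t$, a polynomial-time estimator $\Kh$ satisfies, with probability at least $1-n^{-10}$,
\[
D(\Kh,K)\le C\kappa^2\,\frac{nk+nt\log n+k^2t^2\log^9N}{N}.
\]
Whenever $D(\Kh,K)\le1/4$, we have $\Kh\succ0$ and $\mathrm{KL}\big(\Nor(0,K^{-1})\,\|\,\Nor(0,\Kh^{-1})\big)\le D(\Kh,K)/2$.
\end{theorem}

\begin{corollary}[learning the graph]\label{cor:graph}
Suppose also that $|S_{ij}|\ge\beta$ on every edge, for a known $\beta\in(0,1]$, and that $N\ge Cn/\beta^2$. With probability at least $1-n^{-10}$, a polynomial-time algorithm returns a graph that differs from the graph of $S$ in $O(k^2t^2\log^8N)$ pairs.
\end{corollary}

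\subsection{Optimality}

The matching lower bounds are standard. We prove them for our parameter classes for completeness.

\begin{proposition}\label{prop:lower}
Let $n\ge C$, $k\le n/2$ and $t\le n/2000$, and put $\rho=nk+nt\log(n/t)$.
\begin{enumerate}
\item[(a)] In Corollary~\ref{cor:gauss} with $B\ge\sigma\sqrt n$, every estimator has squared error at least $c\sigma^2\rho$ with probability at least $1/2$ on some instance.
\item[(b)] In Definition~\ref{def:ggm} with $\kappa\ge2$ and $N\ge n+t^2\log n$, every estimator has loss at least $c\rho/N$ with probability at least $1/2$ on some instance.
\end{enumerate}
\end{proposition}

If $kt\min\{k,t\}\le n/\log^9N$, then $k^2t^2\log^9N\le n\max\{k,t\}$. In that range, for constant $\kappa$, $t\le n^{0.99}$ and $N$ as in (b), Theorem~\ref{thm:ggm} is minimax optimal. The same comparison applies to Corollary~\ref{cor:gauss}, with $s\le nt$.

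\section{Proof Intuition: Ambiguity Is Local}

\paragraph{Where the usual analysis needs incoherence.}
Alternating methods remove suspected corruptions, recompute an SVD and lower the threshold. To show that the next threshold selects only true corruptions, one bounds the error of the SVD entry by entry, and this uses incoherence. For a coherent $L$ the conclusion is false. Some entries of $L$ will be taken for corruptions, and the resulting errors become huge relative to later thresholds.

\paragraph{Why mistakes stay in a few rows.}
Trimming and screening enforce two conditions that the algorithm can check. The residual has small operator norm, and every row has little residual mass on suspicious positions. Together they imply that $L-\Lh$ is small outside a sparse pattern. Since $L-\Lh$ has rank $O(k)$, it is then small outside $O(kT)$ rows. So the next working matrix is accurate at half the scale, except in $O(kT)$ bad rows. The algorithm does not know these rows. Their number does not compound across rounds, because we derive the bound anew from the two checkable conditions.

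\paragraph{Why a few bad rows are harmless.}
If the row scores sum to more than $4k$, the bad rows carry at least half of that sum. Removing the row of largest score then reduces a log-determinant geometrically, so trimming stops after $\widetilde O(kt)$ removals. It need not remove every bad row: those that remain are absorbed by allowing rank $8k$.

\paragraph{Why there are two passes.}
Estimating the removed rows by their raw observations would cost $\widetilde O(nkt)\sigma^2$, which exceeds the minimax rate. The pass on $Y^\top$ estimates these rows everywhere outside $\widetilde O(kt)$ columns. Only the intersection is left, and it gives the term $k^2t^2$.

\section{Conclusion and Discussion}

In a wide range of parameters, incoherence is unnecessary for learning a latent-variable Gaussian graphical model efficiently at the minimax rate. Without it, the graph is still recoverable up to $\widetilde O(k^2t^2)$ pairs.

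Several cases are not settled here. When $kt\min\{k,t\}$ is much larger than $n$, our upper and lower bounds differ, and we do not know whether there is a computational gap. We assume a degree bound and a well-conditioned $S$. The estimate $\Kh$ need not itself belong to the model class, since its low-rank part has rank $O(k)$ and may be indefinite. We have not optimized constants or logarithms.

\newpage
\appendix
\begin{center}\LARGE\textsc{Appendix: Complete Proofs}\end{center}

\section{Proof Overview}

Appendix~\ref{app:tech} proves two lemmas about arbitrary matrices. Appendix~\ref{app:pass} analyzes $\Pass$, and Appendix~\ref{app:combine} combines the two passes. Appendix~\ref{app:ggm} treats graphical models, and Appendix~\ref{app:lower} proves the lower bounds.

\subsection{Preliminaries and Notations}

\begin{fact}\label{fact:norm}
If $E$ has at most $T$ nonzero entries per column and every row of $E$ has norm at most $u$, then $\|E\|\le u\sqrt T$.
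\end{fact}

\begin{proof}
By Cauchy--Schwarz, $\|Ex\|^2\le\sum_iu^2\sum_{j:E_{ij}\ne0}x_j^2\le u^2T\|x\|^2$.
\end{proof}

During $\Pass$ we write $\Delta=M-L-Z$. Since $M=Y$ outside $\Gamma$, the matrix $\Delta$ is supported on $\Omega\cup\Gamma$. Within a round we write $F=L-\Lh$. These matrices are always restricted to the active rows. Until the Mask step changes $M$,
\begin{equation}\label{eq:residual}
R=F+Z+\Delta .
\end{equation}

\begin{fact}\label{fact:basic}
The following hold in every round.
\begin{enumerate}
\item[(a)] $\lambda\le\gamma$, $\ \tau\sqrt T\le u/8$ and $\tau\le u/(16\sqrt t)$.
\item[(b)] $\rank\Lh\le8k$, $\ \rank F\le9k$ and $\|R\|\le6\gamma$.
\item[(c)] $\Omega\cup\Gamma$ is $T$-sparse at all times.
\item[(d)] At every candidate, $|R_{ij}|\le2|F_{ij}+\Delta_{ij}|$.
\item[(e)] $\|M_I\|\le2^{\ell+1}\cdot4\gamma$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) follows from $u\ge u_*$ and $T\ge4t$.

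For (b), each singular value above $6\gamma$ contributes more than $1-16/36>1/2$ to the sum of the scores. After trimming that sum is at most $4k$.

For (c), a row that survives screening has at most $(5u)^2\cdot64t/u^2=1600t$ candidates. So each round adds at most $1600t$ positions to any row of $\Gamma$ and at most $2t$ to any column.

For (d), part (a) gives $|Z_{ij}|\le|R_{ij}|/2$ at a candidate. Now use \eqref{eq:residual}.

For (e), the Mask step subtracts $R_{ij}$ from $M_{ij}$ at the masked positions of the active rows. This change has row norms at most $5u$, so its norm is at most $5\gamma$ by (c) and Fact~\ref{fact:norm}. Let $\gamma_1$ be the value of $\gamma$ in the first round. Since $u_*\ge\tau$, we have $\gamma_1\ge2^{\ell-1}u_*\ge\|Y\|$. Summing over the rounds gives $\|M_I\|\le11\gamma_1\le11\cdot2^{\ell-1}\gamma$.
\end{proof}

\section{Some Technical Lemmas}\label{app:tech}

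\subsection{Low-Rank Matrices outside a Sparse Pattern}

\begin{lemma}[ambiguity is local]\label{lem:local}
Let $F$ have rank at most $r$. Let $\Omega'$ have at most $T$ positions per row, and suppose $\|\Pj_{\Omega'}^\perp(F)\|\le\mu$. Then there is a set $J$ of at most $2rT$ columns such that
\[
\sum_i\sum_{j\notin J}F_{ij}^2\le4r\mu^2 .
\]
\end{lemma}

\begin{proof}
We first construct column weights as in \cite{CLMMPS}. Write $F_{ij}=\langle f_i,v_j\rangle$ with $f_i,v_j\in\R^r$, and put $\alpha=1/(2T)$. For $\epsilon>0$ let $V(x)=\epsilon\,\mathrm{Id}+\sum_je^{x_j}v_jv_j^\top$, and minimize
\[
g(x)=\log\det V(x)-\alpha\sum_jx_j\qquad\text{over }x\le0 .
\]
A minimizer exists because $g(x)\ge r\log\epsilon+\alpha\sum_j|x_j|$. We have $\partial_jg=p_j-\alpha$, where $p_j=e^{x_j}v_j^\top V(x)^{-1}v_j\ge0$ and $\sum_jp_j\le r$. At a minimizer, $p_j\le\alpha$ for all $j$, with equality whenever $x_j<0$. So at most $r/\alpha=2rT$ coordinates of $x$ are negative. Put $w_j=e^{x_j/2}$. By Cauchy--Schwarz,
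\begin{equation}\label{eq:weights}
w_j^2\langle f,v_j\rangle^2\le\alpha\Big(\epsilon\|f\|^2+\sum_{j'}w_{j'}^2\langle f,v_{j'}\rangle^2\Big)\qquad\text{for all }f\text{ and }j.
\end{equation}
Let $\epsilon\to0$ along a sequence on which $w$ converges and $J=\{j:x_j<0\}$ is constant. The limiting weights lie in $[0,1]$, equal $1$ outside $J$, and satisfy \eqref{eq:weights} with $\epsilon=0$.

Let $G=F\diag(w)$. Then $G_{ij}^2\le\|G_i\|^2/(2T)$, so $\|\Pj_{\Omega'}(G)\|_F^2\le\|G\|_F^2/2$. Also $\Pj_{\Omega'}^\perp(G)=\Pj_{\Omega'}^\perp(F)\diag(w)$ has norm at most $\mu$. The nuclear norm of $G$ is at most $\sqrt r\|G\|_F$, and hence
\[
\tfrac12\|G\|_F^2\le\langle G,\Pj_{\Omega'}^\perp(G)\rangle\le\sqrt r\,\|G\|_F\,\mu .
\]
Thus $\|G\|_F^2\le4r\mu^2$. Finally, $G$ and $F$ agree outside the columns $J$.
\end{proof}

\subsection{Trimming by Row Scores}

\begin{lemma}[trimming stops quickly]\label{lem:trim}
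Let $A$ have at most $n$ rows, and let $\|A\|^2\le e^b\theta^2$ with $b\ge1$. Suppose that deleting some set of at most $h$ rows, where $h\ge1$, leaves a matrix whose $(k+1)$-st singular value is at most $\theta/2$. Repeatedly remove a row of largest score at level $\theta$, for as long as the scores sum to more than $4k$. Then at most $1+4hb\log(nb)$ rows are removed.
\end{lemma}

\begin{proof}
Both hypotheses persist when rows are removed. For the current matrix $A=\sum_j\sigma_ja_jb_j^\top$, let $p_i$ be the scores, and put
\[
d=\sum_ip_i=\sum_{\sigma_j>\theta}(1-\theta^2/\sigma_j^2),\qquad
\Phi(A)=\sum_{\sigma_j>\theta}\log(\sigma_j^2/\theta^2).
\]
For $x\ge1$ we have $1-1/x\le\log x\le(1+\log x)(1-1/x)$. Therefore
\begin{equation}\label{eq:dphi}
d\le\Phi(A)\le2b\,d .
\end{equation}

\emph{Removing row $i$ lowers $\Phi$ by at least $p_i$.}
Let $V$ be obtained from $AA^\top/\theta^2$ by raising every eigenvalue below $1$ to $1$. Then $\Phi(A)=\log\det V$ and $(V^{-1})_{ii}=1-p_i$. Let $A'$ be $A$ without row $i$, and let $V'$ be $V$ without row and column $i$. We have $V'\succeq A'A'^\top/\theta^2$ and $V'\succeq\mathrm{Id}$. By monotonicity of eigenvalues and the cofactor formula,
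\[
\Phi(A')\le\log\det V'=\Phi(A)+\log(1-p_i)\le\Phi(A)-p_i .
\]

\emph{Some score is large.}
Let $G$ be the set of current rows outside the exceptional set. Let $Q$ be the orthogonal projector onto the top $k$ left singular vectors of $A_G$, or onto all of them if there are fewer. If $\sigma_j>\theta$, then $(a_j)_G=A_Gb_j/\sigma_j$, so $\|(\mathrm{Id}-Q)(a_j)_G\|\le1/2$. Since the $a_j$ are orthonormal, $\sum_j\|Q(a_j)_G\|^2\le k$. It follows that
\[
\sum_{i\in G}p_i=\sum_{\sigma_j>\theta}(1-\theta^2/\sigma_j^2)\|(a_j)_G\|^2\le k+d/4 .
\]
If $d>4k$, the at most $h$ other rows have total score at least $d/2$. By \eqref{eq:dphi}, the largest score is at least $d/(2h)\ge\Phi(A)/(4hb)$.

Each removal thus multiplies $\Phi$ by at most $1-1/(4hb)$. Initially $\Phi\le nb$, and just before any removal $\Phi\ge d>1$. The bound follows.
\end{proof}

\section{Stage I: One Pass over the Rows}\label{app:pass}

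\begin{theorem}[guarantee for one pass]\label{thm:pass}
$\Pass$ removes $O(kt\Lambda^4)$ rows. Its output has rank at most $8k$. There are a set $H$ of rows and a set $J$ of columns, each of size $O(kt\Lambda)$, such that
\[
\sum_{i\in I}\ \sum_{j:\,(i,j)\notin H\times J}(\Lh_{ij}-L_{ij})^2=O(k\lambda^2+kt^2\Lambda^2\tau^2).
\]
\end{theorem}

We prove this through three lemmas. The first two use no accuracy guarantee from earlier rounds.

\subsection{Accuracy within a Round}

\begin{lemma}\label{lem:accuracy}
In every round, after the Screen step, there are a set $H\subseteq I$ of rows and a set $J$ of columns, each of size at most $18kT$, such that
\[
\sum_{i\in I\setminus H}\|F_i\|^2\le6084\,kTu^2,\qquad
\sum_{i\in I}\sum_{j\notin J}F_{ij}^2\le6084\,kTu^2 .
\]
\end{lemma}

\begin{proof}
Let $\Omega'=\Omega\cup\Gamma$, taken before the Mask step. Outside $\Omega'$ we have $\Delta=0$, so \eqref{eq:residual} gives
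\[
\Pj_{\Omega'}^\perp(F)=(R-Z)-\Pj_{\Omega'}(R-Z).
\]
Fix an active row. On its masked positions and candidates, $R$ has norm at most $5u$. On the at most $t$ other positions of $\Omega'$, each entry of $R$ is at most $u/(8\sqrt t)$ in absolute value. On $\Omega'$, the row of $Z$ has norm at most $\tau\sqrt T\le u/8$. So every row of $\Pj_{\Omega'}(R-Z)$ has norm at most $6u$. By Facts~\ref{fact:norm} and~\ref{fact:basic},
\[
\|\Pj_{\Omega'}^\perp(F)\|\le6\gamma+\gamma+6\gamma=13\gamma .
\]
Apply Lemma~\ref{lem:local} to $F$ and to $F^\top$, with $r=9k$ and $\mu=13u\sqrt T$.
\end{proof}

\subsection{Halving the Error}

Put $h=2\cdot10^6\,kT$.

\begin{lemma}\label{lem:halve}
At the end of the round with scale $u$, at most $h$ active rows have $\|\Delta_i\|>u/2$.
\end{lemma}

\begin{proof}
Consider only rows that survive screening, and take $H$ from Lemma~\ref{lem:accuracy}. Call a candidate \emph{false} if it is outside $\Omega$. Call it \emph{missed} if it is in $\Omega$ but is not added to $\Gamma$. Let $R^{\rm false}$ and $R^{\rm miss}$ be the restrictions of $R$ to these two sets.

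Suppose a column contains a missed candidate. Then $2t$ candidates were selected in that column, and at least $t$ of them are false. Each is at least as large in absolute value as every missed candidate in the column, and at most $t$ are missed. Summing over columns gives $\|R^{\rm miss}\|_F\le\|R^{\rm false}\|_F$.

A false candidate lies outside $\Omega\cup\Gamma$ before the Mask step, so $|R_{ij}|\le2|F_{ij}|$ there by Fact~\ref{fact:basic}(d). We use this for rows outside $H$. For rows in $H$ we use the screening bound $5u$. Thus
\begin{equation}\label{eq:miss}
\|R^{\rm miss}\|_F^2\le4\cdot6084\,kTu^2+18kT\cdot25u^2=24786\,kTu^2 .
\end{equation}

After the Mask step, $\Delta$ equals $-F-Z$ on the new $\Gamma$, equals $R-F-Z$ on $\Omega\setminus\Gamma$, and vanishes elsewhere. A position of $\Omega\setminus\Gamma$ is either missed or satisfies $|R_{ij}|\le u/(8\sqrt t)$. Hence
\[
\|\Delta_i\|\le\|F_i\|+\tau\sqrt T+\frac u8+\|R^{\rm miss}_i\|\le\frac u4+\|F_i\|+\|R^{\rm miss}_i\| .
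\]
This is at most $u/2$ unless $\|F_i\|>u/8$ or $\|R_i^{\rm miss}\|>u/8$. By Lemma~\ref{lem:accuracy} and \eqref{eq:miss}, the number of such rows is at most
$18kT+64(6084+24786)kT\le h$.
\end{proof}

\subsection{Counting the Removed Rows}

\begin{lemma}\label{lem:count}
Each round removes $O(h\Lambda^2)$ rows.
\end{lemma}

\begin{proof}
In the first round, $\|Y\|\le u\le\gamma$. All scores vanish, $\Lh=0$, and every row of $R=Y$ has norm at most $u$. No row is removed.

Consider a later round with scale $u$. Call an active row \emph{good} if $\|\Delta_i\|\le u$ at the start of the round. The previous round had scale $2u$, so all but $h$ active rows are good by Lemma~\ref{lem:halve}. For every set $G$ of good rows, Facts~\ref{fact:norm} and~\ref{fact:basic} give
\begin{equation}\label{eq:good}
\|M_G-L_G\|\le\|Z_G\|+\|\Delta_G\|\le2\gamma .
\end{equation}
So the $(k+1)$-st singular value of $M_G$ is at most $2\gamma$. By Fact~\ref{fact:basic}(e), Lemma~\ref{lem:trim} applies with $\theta=4\gamma$ and $b=2(\ell+1)$. Since $\ell=O(\Lambda)$, the Trim step removes $O(h\Lambda^2)$ rows.

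Now let $G$ be the good rows that remain after trimming. By \eqref{eq:good} and $\|R\|\le6\gamma$, we have $\|F_G\|\le8\gamma$. Therefore $\|F_G\|_F^2\le9k\cdot64\gamma^2=576kTu^2$, and at most $576kT$ good rows have $\|F_i\|>u$.

Take any other good row. At its candidates, $|R_{ij}|\le2|F_{ij}+\Delta_{ij}|$. At its masked positions, $|R_{ij}|\le|F_{ij}+\Delta_{ij}|+\tau$. The norm tested by the Screen step is thus at most
\[
2\|F_i+\Delta_i\|+\tau\sqrt T\le4u+u/8<5u ,
\]
and the row survives. So screening removes at most $h+576kT$ rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
There are $\ell=O(\Lambda)$ rounds, and $T=O(t\Lambda)$, so $h=O(kt\Lambda)$. Lemma~\ref{lem:count} bounds the number of removed rows, and Fact~\ref{fact:basic}(b) bounds the rank. For the error, add the two inequalities of Lemma~\ref{lem:accuracy} in the last round, where $Tu_*^2=\max\{\lambda^2,64T^2\tau^2\}$.
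\end{proof}

\section{Stage II: Combining the Two Passes}\label{app:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $Y^\top$ also satisfies Definition~\ref{def:matrix}, so Theorem~\ref{thm:pass} applies to both passes. The output $\Lh$ is the sum of two zero-padded matrices of rank at most $8k$.

Let $\Bad$ be the union of $I^c\times(I')^c$ and the two exceptional rectangles from Theorem~\ref{thm:pass}, the second one transposed. Then $|\Bad|=O(k^2t^2\Lambda^8)$. Each position outside $\Bad$ is covered by the error bound of the pass that supplies its value. This proves (a).

For (b), let $X=L+S$, $\Xh=\Lh+\Sh$ and $F=L-\Lh$. Soft thresholding gives $\|\Xh-Y\|_\infty\le2\tau$, so $\|\Xh-X\|_\infty\le3\tau$. Outside $\Omega$ we have $\Sh_{ij}=\soft_{2\tau}(F_{ij}+Z_{ij})$. This lies between $0$ and $F_{ij}$, because $|Z_{ij}|\le\tau$. Hence $|\Xh_{ij}-X_{ij}|=|\Sh_{ij}-F_{ij}|\le|F_{ij}|$ outside $\Omega$. Therefore
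\begin{equation}\label{eq:final}
\|\Xh-X\|_F^2\le9\tau^2(s+|\Bad|)+\|\Pj_\Bad^\perp(F)\|_F^2 ,
\end{equation}
and (b) follows from (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Take $\lambda=C\sigma\sqrt n$ and $\tau=C\sigma\sqrt{\log n}$. By standard Gaussian bounds \cite{Ver}, the noise conditions of Definition~\ref{def:matrix} hold with probability at least $1-n^{-10}$. On that event, clipping the entries of $Y$ to $[-B-\tau,B+\tau]$ changes only entries in $\Omega$. The clipped matrix therefore satisfies Definition~\ref{def:matrix} with the same $L$ and $Z$, and with $\Lambda=O(\log(n+B/\sigma))$.

Compute $\Lh$ from the clipped matrix, and output $\Xh=\Lh+\soft_{2\tau}(Y-\Lh)$ with the original $Y$. Inequality \eqref{eq:final} holds for any $\Lh$ and $\Bad$, so Theorem~\ref{thm:main}(a) gives the claim.
\end{proof}

\section{Stage III: From Samples to the Graphical Model}\label{app:ggm}

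Let $\nu=N-n+1$, and define
\[
Y=\nu\Big(\sum_{a=1}^Nx_ax_a^\top\Big)^{-1},\qquad Z=Y-K .
\]

\begin{lemma}\label{lem:wishart}
Put $\lambda=24\sqrt{20n/N}$ and $\tau=12\sqrt{20(\log n)/N}$. If $N\ge Cn$, then with probability at least $1-n^{-10}$,
\[
\|Z\|\le\|K^{-1/2}ZK^{-1/2}\|\le\lambda\le\tfrac12,\qquad \|Z\|_\infty\le\tau .
\]
\end{lemma}

\begin{proof}
For each fixed $v\ne0$, the ratio $\nu\,v^\top Kv/v^\top Yv$ has the $\chi^2_\nu$ distribution \cite[Theorem 3.2.12]{Mui}. Moreover, $|\chi_\nu^2-\nu|\le2\sqrt{\nu x}+2x$ with probability at least $1-2e^{-x}$ \cite{LM}. For $x\le20n$ and $N\ge Cn$, it follows that with this probability
\[
|v^\top Zv|\le12\sqrt{x/N}\ v^\top Kv .
\]
Apply this with $x=20n$ and $v=K^{-1/2}y$, where $y$ ranges over a $1/4$-net of the unit sphere of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. This gives $\|K^{-1/2}ZK^{-1/2}\|\le\lambda$. The bound on $\|Z\|$ follows because $K\preceq\mathrm{Id}$.

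Next apply it with $x=20\log n$ to the nonzero vectors $e_i\pm e_j$. Polarization and $K\preceq\mathrm{Id}$ give $|Z_{ij}|\le\tau$. The total failure probability is at most $2\cdot9^ne^{-20n}+4n^{-18}\le n^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ggm}]
Work on the event of Lemma~\ref{lem:wishart}, so that $K/2\preceq Y\preceq3K/2$. The matrix $Y=-W+S+Z$ satisfies Definition~\ref{def:matrix} with sparsity $t+1\le2t$ and $s\le2nt$, and $\Lambda=O(\log N)$. Run $\Den$, and let $\Xh$ be the symmetric part of $\Lh+\Sh$. By Theorem~\ref{thm:main}(b),
\begin{equation}\label{eq:frob}
\|\Xh-K\|_F^2=O\big((nk+nt\log n+k^2t^2\log^9N)/N\big).
\end{equation}

It remains to correct the at most $k$ directions in which $K$ is small. Let $P$ project onto eigenvectors of $Y$ for its $k$ smallest eigenvalues, and let $Q=\mathrm{Id}-P$. Output
\[
\Kh=Y+Q(\Xh-Y)Q,\qquad\text{so that}\qquad \Kh-K=Q(\Xh-K)Q+(Z-QZQ).
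\]
Since $S\succeq\kappa^{-1}\mathrm{Id}$ and $\rank W\le k$, at most $k$ eigenvalues of $K$ lie below $1/\kappa$. The eigenvalues of $Y$ on the range of $Q$ are therefore at least $1/(2\kappa)$, and
\[
\|Y^{-1/2}Q(\Xh-K)QY^{-1/2}\|_F\le2\kappa\|\Xh-K\|_F .
\]
Let $\widetilde Z=Y^{-1/2}ZY^{-1/2}$, which has norm at most $2\lambda$. As $Q$ commutes with $Y$,
\[
\|Y^{-1/2}(Z-QZQ)Y^{-1/2}\|_F=\|P\widetilde Z+Q\widetilde ZP\|_F\le4\sqrt k\,\lambda .
\]
Finally $\|K^{-1/2}Y^{1/2}\|^2\le3/2$, so
\[
D(\Kh,K)^{1/2}\le3\kappa\|\Xh-K\|_F+6\sqrt k\,\lambda .
\]
Together with \eqref{eq:frob}, this proves the error bound.

Let $\mu_j$ be the eigenvalues of $K^{-1/2}(\Kh-K)K^{-1/2}$. If $D(\Kh,K)\le1/4$, then all $|\mu_j|\le1/2$, so $\Kh\succ0$. The divergence equals $\frac12\sum_j(\mu_j-\log(1+\mu_j))\le\frac12\sum_j\mu_j^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Use the same $Y$ and $\Lh$. For $i<j$, declare an edge when $|Y_{ij}-\Lh_{ij}|>\beta/2$. The assumption on $N$ gives $\lambda,\tau\le\beta/4$. With $F=-W-\Lh$ we have $Y-\Lh=S+F+Z$, so a misclassified pair satisfies $|F_{ij}|\ge\beta/4$. By Theorem~\ref{thm:main}(a), the number of such pairs is at most
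\[
|\Bad|+16\beta^{-2}\|\Pj_\Bad^\perp(F)\|_F^2=O(k^2t^2\Lambda^8)+O(kt^2\Lambda^2).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Fano's inequality in the following form. Suppose $M\ge16$ parameters have pairwise squared distances at least $\delta^2$, and the data distributions have pairwise divergences at most $\frac14\log M$. Then every estimator has squared error at least $\delta^2/4$ with probability at least $1/2$ at one of these parameters. We use two families.

\emph{Low-rank family.} For $k\le n/2$ there are $e^{cnk}$ orthogonal projectors $P$ of rank $k$ with pairwise squared Frobenius distances in $[ck,2k]$ \cite{Paj}.

\emph{Sparse family.} Put $m=\lfloor n/(2t)\rfloor\ge1000$ and $q=t^2m$. Consider the $t\times t$ block matrices whose blocks are $m\times m$ permutation matrices. There are $(m!)^{t^2}\ge(m/e)^q$ of them, and each has $q$ ones. At most $2^qm^{q/2}$ of them share $q/2$ or more ones with a given member. Greedy selection gives at least $m^{q/4}$ members with pairwise squared distances in $[q,2q]$. For each member $E$, form $A=\left(\begin{smallmatrix}0&E\\E^\top&0\end{smallmatrix}\right)$ and pad it with zeros to size $n$. The support of $A$ is $t$-sparse, and $\|A\|\le t$.

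Let $\epsilon_1^2=c'\sigma^2n$ and $\epsilon_2^2=c'\sigma^2\log m$, for a small constant $c'$. For (a), use the signals $L=\epsilon_1P$, and separately the signals $S=\epsilon_2A$. The divergence between signals $X,X'$ is $\|X-X'\|_F^2/(2\sigma^2)$. Fano's inequality gives the lower bounds $c\sigma^2nk$ and $c\sigma^2q\log m$. The larger of the two is at least a constant times $\sigma^2\rho$.

For (b), put $\sigma^2=1/N$ and use $K=\mathrm{Id}-\epsilon_1P$, and separately $K=\frac34\mathrm{Id}+\epsilon_2A$. Since $N\ge n+t^2\log n$, these matrices have spectrum in $[1/2,1]$ and satisfy Definition~\ref{def:ggm}. For two such matrices, the divergence between $N$ samples is $O(N\|K-K'\|_F^2)$. The same argument applies, and $D(\Kh,K)\ge\|\Kh-K\|_F^2$ because $K\preceq\mathrm{Id}$.
\end{proof}

\end{document}
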